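# Gaussian Approximations for Increments of the Uniform Empirical and Quantile Processes: The Exact Order of the Error on an Arbitrary Set of Endpoints

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine, up to universal constants, how closely a Brownian bridge can approximate in probability the increments of the uniform empirical or quantile process whose endpoints lie in a prescribed finite set. The error is measured in counts. For $m\le n$ equally spaced endpoints its optimal order is $\log(2+m^2/n)$, so that the Komlós–Major–Tusnády logarithm disappears exactly when $m=O(\sqrt n)$. For an arbitrary set, the order is the logarithm of the sum of the reciprocal rank gaps in the quantile case, and a Poisson modification of this quantity in the empirical case. At a fixed terminal point, the lengths $k^a/n$ admit a bounded error if and only if $a>2$, and the error for $a=2$ is of order $\log\log n$. The phenomenon is invisible in expectation. On $\lfloor\sqrt n\rfloor$ equal cells, one coupling of the empirical process keeps every moment of order less than one bounded, yet every coupling has mean error at least $c\log n$. An application to grouped right-censored data is given.

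## 1. Introduction

Many limit theorems in nonparametric and extreme-value statistics are proved by replacing an empirical or quantile process with a nearby Brownian bridge; see [4, 12]. The statistic under study often uses the process only at certain points, such as class boundaries, tail thresholds or selected ranks. Under random right censoring, these points enter through increments of a single uniform empirical process [7, 16]. This paper asks how the best possible approximation depends on the set of points.

Let $U_n$ be the empirical distribution function of $n$ independent uniform variables on $(0,1)$. Denote their order statistics by $U_{1:n}\le\dots\le U_{n:n}$, and put $V_n(u):=U_{\lceil nu\rceil:n}$. The uniform empirical and quantile processes are
$$\alpha_n(u):=\sqrt n\{U_n(u)-u\},\qquad \beta_n(u):=\sqrt n\{u-V_n(u)\}.$$
Increments are written $f(s;t):=f(t)-f(t-s)$. Approximation errors will be multiplied by $\sqrt n$, so that their unit is one observation.

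On the whole interval, an error of order $\log n$ is attainable for $\alpha_n$ by Komlós, Major and Tusnády [12], and for $\beta_n$ by Csörgő and Révész [5]. This order is optimal; see [19] for a recent explicit lower bound in the empirical case. Mason and van Zwet [15] replaced $\log n$ by $\log d$ on $[0,d/n]$. For a fixed terminal point $t\in(0,1)$, Necir [16] constructed bridges $B_n$ such that
$$\sup_{\lambda/n\le s<t}\frac{\sqrt n\,|\alpha_n(s;t)-B_n(s;t)|}{(ns)^{1/2-\nu}}=O_{\mathbb P}(1),\qquad \lambda>0,\quad 0\le\nu<1/4. \tag{1}$$
With an auxiliary bridge, he obtained the same bound for $\beta_n$ and $\nu<1/2$.

The error allowed by (1) is bounded at the finite-count scale $s\asymp1/n$, but grows with $s$. The value $\nu=1/2$ would mean a bounded error at all lengths, which is impossible. One may nevertheless ask: *on which sets of endpoints can the weight be removed, and what is the smallest error on the other sets?*

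The closest results concern total variation. A multinomial vector with $m$ comparable cells, smoothed by uniform noise, is within $O(m/\sqrt n)$ of a normal vector. This bound is due to Ouimet [17], who removed a logarithm from that of Carter [2]. Analogous results for a growing number of order statistics appear in [9] and [18, Section 4.5]. They give a bounded error when $m=o(\sqrt n)$. They say nothing once the variation distance is no longer small. Nor can they give lower bounds, because mutually singular laws may admit a very close coupling. Stopping the dyadic construction of [12] at $m$ cells leads to the bound $\log m$, while Yurinskii-type couplings [3] lose a power of $n$.

We answer the question for every finite set. The upper bound comes from perturbing the data by a deterministically bounded amount until their law is close to Gaussian in total variation. Coarse scales are left untouched. At fine scales we apply truncated quantile transformations, and stop them when the permitted error has been used up. The lower bound adds up the effect of skewness over many intervals.

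Several ingredients are borrowed. Conditional quantile transformations along a tree come from [12], and their analysis through tail ratios is standard [14]. Pairwise merging and uniform smoothing are used with Hellinger estimates in [1, 2]. Conditional Hellinger distances are used to bound total variation in [10]. Lower bounds based on exceptional increments go back to the Erdős–Rényi law [8].

We treat two cases together.

* **Case E:** $\gamma_n:=\alpha_n$, $N:=n$, and $T\subset[0,1]$ is finite and nonempty.
* **Case Q:** $\gamma_n:=\beta_n$, $N:=n+1$, and $\emptyset\ne T\subset\{k/N:1\le k\le n\}$. Since $V_n(k/N)=U_{k:n}$, this is an arbitrary selection of ranks.

A *coupling* is a standard Brownian bridge $B_n$ defined on an extension of the probability space of the sample. Its error on $T$ is
$$\Delta_n(T):=\sqrt n\,\max\big\{|\gamma_n(s;t)-B_n(s;t)|:\ s\ge0,\ t\in T,\ t-s\in T\big\}.$$

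Put $\overline T:=T\cup\{0,1\}$, and write $\mu_I:=N|I|$ for an interval $I$. A *gap* is an interval between consecutive points of $\overline T$. A *packing* is a family of nondegenerate intervals with endpoints in $\overline T$ and disjoint interiors. For $x\geq1$, define
$$\psi(\mu,x):=\frac{(e+x/\mu)^{-x}}{1+\mu}\quad\text{in Case E},\qquad \psi(\mu,x):=\frac{e^{-x}}{1+\mu}\quad\text{in Case Q},$$
and
$$\Psi_n(T,x):=\max_{\text{packings }\mathcal P}\ \sum_{I\in\mathcal P}\psi(\mu_I,x),\qquad D_n(T):=\min\{x\ge1:\Psi_n(T,x)\le1\}.$$
The letters $c,C$ denote positive universal constants, whose values may change from line to line.

**Theorem 1.** *In both cases, for all $n$, $T$ and $x\ge1$, there is a coupling such that*
$$\mathbb P\{\Delta_n(T)>Cx\}\le C\,\Psi_n(T,x)^{1/2}. \tag{2}$$
*The same coupling satisfies (2) with $\sqrt n\max_T|\gamma_n-B_n|$ in place of $\Delta_n(T)$. Conversely, every coupling satisfies*
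$$\mathbb P\{\Delta_n(T)\le x\}\le \frac{C}{\Psi_n(T,Cx)}. \tag{3}$$

The coupling in (2) depends on $x$. The next theorem describes what a single coupling can achieve.

**Theorem 2.** *In both cases, for all $n$ and $T$, there is a coupling such that*
$$\mathbb P\{\Delta_n(T)>yD_n(T)\}\le C\,\frac{\log^3(e+y)}{y}\qquad\text{for all }y\ge1, \tag{4}$$
*whereas every coupling satisfies*
$$\mathbb P\{\Delta_n(T)\le cD_n(T)\}\le Ce^{-D_n(T)/2}. \tag{5}$$
*Hence, given sets $T_n$ and numbers $b_n\ge1$, couplings with $\Delta_n(T_n)=O_{\mathbb P}(b_n)$ exist if and only if $D_n(T_n)=O(b_n)$.*

*Moreover, in Case E let $m=\lfloor\sqrt n\rfloor$ and $T=\{j/m:0\le j\le m\}$. Then $D_n(T)=1$, but for all large $n$ every coupling satisfies*
$$\mathbb E\,\Delta_n(T)\ge c\log n. \tag{6}$$

**Remark 1.1.** Put
$$\mathcal E_n(T):=\sum_{\text{gaps }I}\frac1{1+\mu_I}.$$
Each interval of a packing contains a gap, and $\psi(\mu_I,x)\le\mu_Ie^{1-x}$. Dropping $n$ and $T$ from the notation, we therefore have, for $x\ge1$ and $u\ge0$,
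$$\Psi(x)\le e^{-x}\mathcal E,\qquad \Psi(x)\le Ne^{1-x},\qquad \Psi(x+u)\le e^{-u}\Psi(x). \tag{7}$$
In particular, $D\le1+\log N$. In Case Q the first relation is an equality, so that
$$D=\max(1,\log\mathcal E).$$
In Case E this expression is an upper bound. In the other direction, if $\mathcal P$ is a packing with all $\mu_I\ge\lambda$, then $\Psi(D)\le1$ gives
$$D\log(e+D/\lambda)\ge\log\sum_{I\in\mathcal P}\frac1{1+\mu_I}. \tag{8}$$
Thus $D\asymp\log(2+\mathcal E)$ whenever all gaps have length at least a constant times $(\log n)/n$. If they have length at least $\lambda/n$, with $\lambda$ fixed, a bounded error is attainable if and only if $\mathcal E=O(1)$.

The two cases do differ. Let $m=\lfloor\sqrt n\rfloor$, and let $T$ consist of the points $j/m$ and $j/m+1/n$, $0\le j<m$. Then $\log\mathcal E\asymp\log n$. In Case E, however, $0\le\Psi(x)-\frac m2(e+x)^{-x}\le e^{-x}$, whence $D\asymp\log n/\log\log n$.

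**Remark 1.2.** Let $2\le m\le n$ and $T=\{j/m:0<j<m\}$, with the points rounded down to multiples of $1/N$ in Case Q. Then $\mathcal E\asymp m^2/n$, and (2) gives
$$\mathbb P\{\Delta_n(T)>Cx\}\le C\,\frac m{\sqrt n}\,e^{-x/2}.$$
The optimal order is
$$D_n(T)\asymp\log(2+m^2/n).$$
For the lower bound, apply (8) to the gaps if $m\le n^{3/4}$. Otherwise, first merge them into intervals of length of order $n^{-3/4}$.

**Remark 1.3.** Fix $t\in(0,1)$ and $a>1$. Put $t_n:=t$ in Case E and $t_n:=\lceil nt\rceil/N$ in Case Q. Let $T_n$ consist of the positive numbers $t_n-s_k$, where $s_k:=\lfloor k^a\rfloor/N$ and $k\ge0$. Then $\Delta_n(T_n)$ is within a factor of two of
$$\sqrt n\,\max_k|\gamma_n(s_k;t_n)-B_n(s_k;t_n)|.$$
The $k$th gap to the left of $t_n$ has $\mu_I\asymp k^{a-1}$, and the two outer gaps contribute at most $2$ to $\mathcal E$. Apply (7), and apply (8) to the inner gaps with $k\ge(\log n)^{2/(a-1)}$. The optimal order is
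$$1\quad\text{if }a>2,\qquad \log\log n\quad\text{if }a=2,\qquad \log n\quad\text{if }1<a<2.$$
In particular, along these lengths, (1) can hold with $\nu=1/2$ exactly when $a>2$.

**Remark 1.4.** By (4), one coupling satisfies $\mathbb E\Delta_n(T)^r\le C_rD_n(T)^r$ for every $0<r<1$. By (6), this fails for $r=1$. Consequently, the dependence on $x$ of the coupling in (2) is unavoidable, and the power of $y$ in (4) cannot be improved. We do not claim that the power of the logarithm is optimal.

The two cases necessarily use different bridges, because $n^{1/4}\{\alpha_n(t)-\beta_n(t)\}$ has a nondegenerate limit law [11].

## 2. Application to Grouped Censored Data

Let a nonnegative lifetime $X$ be censored by an independent nonnegative variable $Y$, both with continuous distributions. We observe $n$ independent copies of $Z:=\min(X,Y)$ and $\delta:=\mathbb I\{X\le Y\}$. Assume that $\theta:=\mathbb P\{\delta=1\}\in(0,1)$, and put $\theta_1:=\theta$ and $\theta_0:=1$.

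For $i=0,1$, let $\overline H^{(i)}(v):=\mathbb P\{Z>v,\delta=i\}$, and let $\overline H_n^{(i)}$ be its empirical version. The variable $\theta_\delta-\overline H^{(\delta)}(Z)$ is uniform on $(0,1)$. The empirical process $\alpha_n$ of its $n$ copies satisfies, almost surely,
$$\mathbb H_n^{(i)}(v):=\sqrt n\{\overline H_n^{(i)}(v)-\overline H^{(i)}(v)\}=\alpha_n\big(\overline H^{(i)}(v);\theta_i\big);$$
see [7] and [16, Section 2].

Suppose that the data are tabulated at thresholds $0=v_0<\dots<v_m<v_{m+1}=\infty$, which may depend on $n$. The joint error for the two subdistribution tails is
$$R_n:=\sqrt n\,\max_{i=0,1}\ \max_{0\le j\le m}\Big|\mathbb H_n^{(i)}(v_j)-B_n\big(\overline H^{(i)}(v_j);\theta_i\big)\Big|.$$
Let $T$ consist of $1$ and the points $\theta_i-\overline H^{(i)}(v_j)$. The choice $i=j=0$ gives the point $\theta$, so $R_n\le\Delta_n(T)\le4R_n$. The gap lengths are the nonzero class probabilities
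$$p_{ij}:=\mathbb P\{v_j<Z\le v_{j+1},\ \delta=i\}.$$
Theorem 2 therefore gives the optimal order of $R_n$ for every table. If all expected class counts are at least a constant times $\log n$, this order is
$$\log\Big(2+\sum_{i,j}\frac1{np_{ij}}\Big).$$

For example, let $X$ and $Y$ have fixed Pareto laws on $[1,\infty)$, so that $Z$ and $\delta$ are independent. Choose thresholds with $\mathbb P\{Z>v_j\}=e^{-jh}$, where $1/m\le h\le1$. Let $k:=ne^{-mh}$ be the expected number of observations above the last threshold, and assume that $kh\ge\log n$. Summing a geometric series gives $\sum1/(np_{ij})\asymp1/(kh^2)$. The optimal order is thus $\log\{2+1/(kh^2)\}$. Both tails can be approximated to within a bounded number of observations exactly when $1/h=O(\sqrt k)$.

## 3. Proofs of Theorems 1 and 2

We first put the two cases in a common form. In Case E, let $M(u):=nU_n(u)$ and $G:=\sqrt NB_n$. In Case Q, let $M(k/N):=NU_{k:n}$, with $M(0):=0$ and $M(1):=N$, and let $G:=-\sqrt NB_n$. Set
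$$S(u):=M(u)-Nu,\qquad \tau:=\sqrt{N/n}.$$
Then $1\le\tau\le1+1/N$ and $\tau^2\le2$. On $T$,
$$\sqrt n(\gamma_n-B_n)=\pm\tau^{-2}(S-\tau G), \tag{9}$$
where the sign depends only on the case. We write $M_I,S_I,G_I$ for increments over an interval $I$.

The standard normal density and distribution function are $\phi$ and $\Phi$, and $\overline\Phi:=1-\Phi$. From now on, $Z$ denotes a standard normal variable. For a variable $X$ with density $f$, put
$$h(X):=\frac12\int(\sqrt f-\sqrt\phi)^2=1-\int\sqrt{f\phi}.$$

Subsection 3.1 contains the one-dimensional estimates. Subsections 3.2 and 3.3 prove (2) and (3), and Subsection 3.4 proves Theorem 2.

### 3.1. Binomial and beta variables

**Step 1: Tails and densities.**

Let $\ell$ be a positive integer, $0<p<1$, $q:=1-p$ and $s^2:=\ell pq$. Let $W$ be either $\mathrm{Bin}(\ell,p)-\ell p$ or, when $\ell p$ is an integer, $\ell\,\mathrm{Beta}(\ell p,\ell q)-\ell p$. In particular, $S_I$ has such a law, with $\ell=N$ and $p=|I|$. For $d>0$,
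$$\mathbb P\{|W|>d\}\le2\exp\Big(-\frac{d^2}{2s^2+3d}\Big). \tag{10}$$
For the binomial law this follows from Bernstein's inequality. For the beta law, use
$$\mathbb P\{\mathrm{Beta}(k,\ell-k)\le u\}=\mathbb P\{\mathrm{Bin}(\ell-1,u)\ge k\}$$
with $u=p\pm d/\ell$. The binomial variance is then at most $s^2+d$, and Bernstein's inequality applies again.

Let $\widetilde W:=W$ in the beta case. In the binomial case, let $\widetilde W$ be $W$ plus an independent uniform variable on $(-1/2,1/2)$. For $s\ge2$ and $|z|\le s/4$, the density $f_0$ of $\widetilde W/s$ satisfies
$$\log\frac{f_0(z)}{\phi(z)}=\frac{\kappa z^3}{s}+O\Big(\frac{1+|z|}s+\frac{z^4}{s^2}\Big). \tag{11}$$
Here $\kappa=(q-p)/6$ for the binomial law, $\kappa=(q-p)/3$ for the beta law, and the implied constant is universal.

Indeed, put $u:=qz/s$ and $u':=-pz/s$. By Stirling's formula, $\sqrt{2\pi}f_0(z)$ equals $e^{O(s^{-2})}$ times
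$$(1+u)^{-\ell p(1+u)-1/2}(1+u')^{-\ell q(1+u')-1/2}\qquad\text{or}\qquad(1+u)^{\ell p-1}(1+u')^{\ell q-1}.$$
The first expression applies at binomial lattice points and the second to the beta law, in both cases for $|z|\le s/2$. Since $\ell p=s^2/q$ and $\ell q=s^2/p$, Taylor's formula gives (11). Passing to the nearest lattice point moves $z$ by at most $1/(2s)$, which is absorbed in the remainder.

**Step 2: A truncated quantile transformation.**

The important feature of the next lemma is that (13) contains the *product* of $\sigma^{-2}$ and $e^{-cy}$.

**Lemma 1.** *Let $\sigma,\rho>0$, $r\ge0$, $|b|\le1/2$, $|\rho-1|\le r/\sigma$ and $s\in\{\sigma,\rho\sigma\}$. Then $X:=\rho\widetilde W/s+b/\sigma$ satisfies*
$$h(X)\le C(1+r^2)/\sigma^2. \tag{12}$$
*There is a universal $K\ge1$ with the following property. If $y\ge1$, $r^2\le8y$ and $\sigma^2\ge Ky$, then $\mathbb E\exp\{c(X^2\wedge y)\}\le C$, and there is an increasing function $g$ such that $g(X)$ has a density and*
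$$\sigma|g(z)-z|\le C(1+r^2+z^2\wedge y)\quad(z\in\mathbb R),\qquad h(g(X))\le C\sigma^{-2}e^{-cy}. \tag{13}$$

*Proof.* We may assume that $\delta:=(1+r)/\sigma$ is smaller than any prescribed universal constant. Otherwise (12) is trivial, and under the additional hypotheses $\delta\le4/\sqrt K$.

The density of $X$ is $f(z)=\rho^{-1}f_0((z-b/\sigma)/\rho)$. By (10) and (11), there is a universal $A\ge1$ such that, for $|z|\le\sigma/8$,
$$\Big|\log\frac{f(z)}{\phi(z)}\Big|\le\varepsilon(|z|),\qquad \mathbb P\{|X|>|z|\}\le Ce^{-cz^2}, \tag{14}$$
where
$$\varepsilon(z):=\frac{A(1+r+z)(1+z)^2}{\sigma}.$$
The tail bound gives the exponential moment.

Put $L:=\sigma/(256A)$. On $[0,L]$ we have $\varepsilon(z)\le A\delta(1+z)^3$ and, for small $\delta$, also $\varepsilon(z)\le(1+z)^2/128$. Therefore
$$2h(X)\le\int_{-L}^L\varepsilon(|z|)^2e^{\varepsilon(|z|)}\phi(z)\,dz+\mathbb P\{|X|>L\}+2\overline\Phi(L)\le C\delta^2,$$
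which is (12).

We next compare tails. Let $0\le z\le\sqrt y$. On $\{z<Z\le L\}$,
$$\varepsilon(Z)\le8\varepsilon(z)+8\varepsilon((Z-z)\wedge L).$$
Given $Z>z$, the overshoot $Z-z$ is stochastically smaller than $|Z|$, because the normal hazard rate increases. The two bounds on $\varepsilon$ show that $\Theta:=8\varepsilon(|Z|\wedge L)$ satisfies $\mathbb Ee^{\Theta}\le e^{C\delta}$ and $\mathbb Ee^{-\Theta}\ge e^{-C\delta}$. Integrating (14) over $(z,L]$ now yields
$$\overline\Phi(z)e^{-8\varepsilon(z)-C\delta}-\overline\Phi(L)\le\mathbb P\{X>z\}\le\overline\Phi(z)e^{8\varepsilon(z)+C\delta}+Ce^{-cL^2}.$$
Both main terms are at least $ce^{-y}\geq ce^{-\sigma^2/K}$. For large $K$, the additive remainders are thus at most $1/\sigma$ times the main terms. Since $1/\sigma\le\delta\le\varepsilon(z)$, we obtain
$$\Big|\log\frac{\mathbb P\{X>z\}}{\overline\Phi(z)}\Big|\le C\varepsilon(z).$$

Let $g_0(z):=\Phi^{-1}(\mathbb P\{X\le z\})$. On $[(z-1)/2,\infty)$, the derivative of $-\log\overline\Phi$ is at least $c(1+z)$. Also $\varepsilon(z)\le5AK^{-1/2}(1+z)^2$. For large $K$ it follows that $|g_0(z)-z|\le C\varepsilon(z)/(1+z)$. The lower tail is treated in the same way, so
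$$\sigma|g_0(z)-z|\le C(1+r^2+z^2),\qquad |z|\le\sqrt y.$$

Let $\bar z$ be the point of $[-\sqrt y,\sqrt y]$ nearest to $z$, and define
$$g(z):=z+g_0(\bar z)-\bar z.$$
The first bound in (13) is immediate. The density of $g(X)$ equals $\phi$ on $g([-\sqrt y,\sqrt y])$, and is a translate of $f$ on either side of that interval. Put $d:=g_0(\sqrt y)-\sqrt y$, so that $|d|\le Cy/\sigma$. The right half-line contributes to $2h(g(X))$ the quantity
$$\int_{\sqrt y}^\infty\big(\sqrt{f(z)}-\sqrt{\phi(z+d)}\big)^2dz.$$
For large $K$ and $\sqrt y\le z\le L$, both $|\log\{f(z)/\phi(z)\}|$ and $|\log\{\phi(z+d)/\phi(z)\}|$ are at most $\min(Cz^3/\sigma,\,z^2/8)$. The integral is consequently bounded by
$$\frac C{\sigma^2}\int_{\sqrt y}^\infty z^6e^{z^2/8}\phi(z)\,dz+Ce^{-c\sigma^2}\le C\sigma^{-2}e^{-cy}.$$
The left half-line is handled identically. ∎

### 3.2. Construction of the Brownian bridge

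We first treat well-separated points.

**Proposition 1.** *Let $y\ge1$ and $0=t_0<\dots<t_m=1$, the points being multiples of $1/N$ in Case Q. Suppose that $\mu_i:=N(t_i-t_{i-1})\ge2Ky$ for all $i$, and put $E_0:=\sum_i1/\mu_i$. There is a coupling such that*
$$\mathbb P\Big\{\max_i|S(t_i)-G(t_i)|>Cy\Big\}\le CE_0^{1/2}e^{-cy}.$$

The case $m=1$ is trivial. Steps 1–4 prove the proposition for $m\geq2$, and Step 5 deduces (2).

**Step 1: Merging the cells.**

Level $0$ is the partition into the $m$ cells. To pass from level $j-1$ to level $j$, merge consecutive intervals in pairs. If their number is odd, first set aside the longer of the two extreme intervals and carry it over unchanged. Stop when only $[0,1]$ remains. An interval formed by a merger at level $j$ is a *node of height $j$*.

Let $E_j$ be the sum of $1/\mu_I$ over level $j$. We have $1/(a+b)\le(1/a+1/b)/4$, and an interval set aside contributes at most $E_{j-1}/2$. Hence $E_j\le\frac58E_{j-1}$.

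Let a node $v=[t_v^-,t_v^+]$ be split at $t_v$ into its left and right parts $v'$ and $v''$. Put
$$p_v:=\mu_{v'}/\mu_v,\qquad q_v:=1-p_v,\qquad \sigma_v^2:=\mu_vp_vq_v.$$
Since $\sigma_v^{-2}=1/\mu_{v'}+1/\mu_{v''}$,
$$\sigma_v^2\ge Ky,\qquad \sum_{v\text{ of height }j}\sigma_v^{-2}\le(5/8)^{j-1}E_0. \tag{15}$$

Let $\Lambda_v$ be the tent function that equals $1$ at $t_v$ and vanishes outside the interior of $v$. Put
$$\xi_v(f):=f(t_v)-q_vf(t_v^-)-p_vf(t_v^+).$$
If $f(0)=f(1)=0$, successive linear interpolation gives $f(t_i)=\sum_v\xi_v(f)\Lambda_v(t_i)$. As in Lévy's construction of the bridge, the variables $\xi_v(G)/\sigma_v$ are independent and standard normal.

**Step 2: Conditional laws.**

In Case E, let $\zeta(t_1),\dots,\zeta(t_{m-1})$ be independent uniform variables on $(-1/2,1/2)$, independent of the sample, and put $\zeta(0)=\zeta(1):=0$. In Case Q, put $\zeta:=0$. Define
$$X_v:=\frac{\xi_v(S+\zeta)}{\sigma_v},\qquad \chi_v:=\frac{S_v}{\sqrt{\mu_v}},\qquad r_v:=\sigma_v\Big|\frac{M_v}{\mu_v}-1\Big|=\sqrt{p_vq_v}\,|\chi_v|.$$
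By (10) and $\mu_v\ge y\ge1$,
$$\mathbb E\chi_v^8\le C,\qquad \mathbb P\{\chi_v^2>y/2\}\le2e^{-y/10}. \tag{16}$$

Order the nodes by decreasing height, breaking ties arbitrarily. Let $\mathcal F_{v-}$ be generated by $M(t_w)$ and $\zeta(t_w)$ for the nodes $w$ preceding $v$. None of these split points is interior to $v$, and the values at both endpoints of $v$ are known. Given $\mathcal F_{v-}$, the variable $M_{v'}$ therefore has law $\mathrm{Bin}(M_v,p_v)$ in Case E and $M_v\mathrm{Beta}(\mu_{v'},\mu_{v''})$ in Case Q.

Now $\xi_v(S)=M_{v'}-p_vM_v$. The conditional law of $X_v$ is thus of the form considered in Lemma 1, with
$$\sigma=\sigma_v,\qquad r=r_v,\qquad b=-q_v\zeta(t_v^-)-p_v\zeta(t_v^+).$$
Here $\rho=(M_v/\mu_v)^{1/2}$ in Case E and $\rho=M_v/\mu_v$ in Case Q. The only exception is $M_v=0$ in Case E. Then $X_v$ is conditionally uniform and $r_v=\sigma_v$, so (12) holds trivially.

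**Step 3: A bounded perturbation.**

Let $J:=\lfloor c_0y\rfloor$, where the small universal constant $c_0$ is chosen below. Call a node *low* if its height is at most $J$. For a low node $v$, list the low nodes containing it as $v_0\supset\dots\supset v_k=v$, where $k<J$. Put
$$\Gamma_v:=\chi_{v_0}^2+\sum_{i<k}(1+X_{v_i}^2).$$
This variable is $\mathcal F_{v-}$-measurable. We claim that
$$\sum_{i\le k}r_{v_i}^2\le8\Gamma_v. \tag{17}$$

For $i<k$, let $a:=\mu_{v_{i+1}}/\mu_{v_i}$ and $X^\circ:=\xi_{v_i}(S)/\sigma_{v_i}$. Then
$$\chi_{v_{i+1}}=\sqrt a\,\chi_{v_i}\pm\sqrt{1-a}\,X^\circ.$$
Convexity of the square, with weights $\sqrt a$ and $1-\sqrt a$, gives $\chi_{v_{i+1}}^2\le\sqrt a\,\chi_{v_i}^2+2(X^\circ)^2$. Moreover, $|X^\circ-X_{v_i}|\le1$ and
$$r_{v_i}^2=a(1-a)\chi_{v_i}^2\le2(1-\sqrt a)\chi_{v_i}^2.$$
Hence
$$\chi_{v_{i+1}}^2+\tfrac12r_{v_i}^2\le\chi_{v_i}^2+4(1+X_{v_i}^2).$$
Summing over $i<k$ and using $r_v^2\le\chi_v^2$ proves (17).

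Call $v$ *active* if it is low and $\Gamma_v\le y$. At an active node, (15) and (17) allow us to apply the second part of Lemma 1 conditionally on $\mathcal F_{v-}$. (Taking $K>8$ excludes $M_v=0$.) Let $g_v$ be the resulting function; its explicit formula is measurable in the past. Set
$$Y_v:=g_v(X_v)\quad\text{if $v$ is active},\qquad Y_v:=X_v\quad\text{otherwise}.$$

The nodes with $\Lambda_v(t_i)\ne0$ are nested. Apply (13) to the active ones and (17) to the smallest active one, if there is one. This gives the almost sure bound
$$\max_i\Big|S(t_i)-\sum_v\sigma_vY_v\Lambda_v(t_i)\Big|\le Cy. \tag{18}$$

We also need to know that a low node $v$ is rarely inactive. Suppose that $\Gamma_v>y$ and $\chi_{v_0}^2\le y/2$. Considering the first inactive node of the chain, we find that
$$\sum_{i<k}\mathbb I\{v_i\text{ is active}\}\,(1+X_{v_i}^2\wedge y)>y/2.$$
By Lemma 1 and successive conditioning, the exponential of $c$ times this sum has expectation at most $C^J$. Together with (16), this gives
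$$\mathbb P\{v\text{ is inactive}\}\le2e^{-y/10}+C^Je^{-cy/2}\le Ce^{-c'y}, \tag{19}$$
with a universal $c'>0$, once $c_0$ is small enough.

**Step 4: The perturbed vector is close to Gaussian.**

Let $f_v$ be the conditional density of $Y_v$ given $\mathcal F_{v-}$, and put $h_v:=1-\int\sqrt{f_v\phi}$. Lemma 1 gives
$$h_v\le C\sigma_v^{-2}e^{-cy}\quad\text{if $v$ is active},\qquad h_v\le C\sigma_v^{-2}(1+\chi_v^2)\quad\text{otherwise}.$$
By Hölder's inequality, (16) and (19), every low node satisfies $\|h_v\|_{L^2}\le C\sigma_v^{-2}e^{-cy}$. Every other node satisfies $\|h_v\|_{L^2}\le C\sigma_v^{-2}$. It follows from (15) that
$$\sum_v\|h_v\|_{L^2}\le CE_0\{e^{-cy}+(5/8)^J\}\le CE_0e^{-cy}. \tag{20}$$

Let $R:=\prod_v\{\phi(Y_v)/f_v(Y_v)\}^{1/2}$, and let $R_{v-}$ be the same product over the nodes preceding $v$. Write $\mathbf Y:=(Y_v)$, and let $\mathbf Z=(Z_v)$ be a standard normal vector. Conditioning backwards through the nodes gives
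$$\mathbb E\big[R^2\,\mathbb I\{\mathbf Y\in\mathcal A\}\big]\le\mathbb P\{\mathbf Z\in\mathcal A\}$$
for every Borel set $\mathcal A$. In the same way, $\mathbb ER_{v-}^2\le1$. The factor of $R$ indexed by $v$ has conditional mean $1-h_v$, so
$$1-\mathbb ER=\sum_v\mathbb E[R_{v-}h_v]\le\sum_v\|h_v\|_{L^2}.$$
Consequently,
$$\mathbb P\{\mathbf Y\in\mathcal A\}-\mathbb P\{\mathbf Z\in\mathcal A\}\le\mathbb E(1-R^2)_+\le2\,\mathbb E|1-R|\le2(2-2\mathbb ER)^{1/2}.$$

By (20) and maximal coupling, we may construct $\mathbf Z$ on an extension of the space so that
$$\mathbb P\{\mathbf Z\ne\mathbf Y\}\le CE_0^{1/2}e^{-cy}.$$
Define $G(t_i):=\sum_v\sigma_vZ_v\Lambda_v(t_i)$, and complete $G$ between these points according to the conditional law of $\sqrt N$ times a Brownian bridge. In view of (18), Proposition 1 is proved.

**Step 5: Passage to an arbitrary set.**

Take $y:=C_1x$, with $C_1\geq1$ so large that the factor $e^{-cy}$ in Proposition 1 is at most $e^{-x}$. Put $K_1:=2KC_1$ and $w:=K_1x/N$.

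Starting from $s_0:=0$, let $s_{j+1}$ be the least point of $\overline T$ that is at least $s_j+w$. Let $s_m$ be the last point obtained, and let $I_j$ be the convex hull of $\overline T\cap[s_j,s_j+w)$. The intervals $I_j$ are disjoint, cover $\overline T$, and satisfy $\mu_{I_j}<K_1x$. The last one contains $1$.

If $m\ge1$, apply Proposition 1 to the points $s_0,\dots,s_{m-1},1$. Their cells form a packing, and $\psi(\mu,x)\ge e^{-2x}/(2\mu)$ for $\mu\ge x$. Outside an event of probability $C\Psi(x)^{1/2}$, we therefore have $|S-G|\le Cx$ at one point of $\overline T$ in each $I_j$. If $m=0$, any coupling has this property, since $S(0)=G(0)=0$.

It remains to bound the oscillations on a nondegenerate interval $I=I_j$. Write $\mu:=\mu_I$ and $u:=x/\mu>1/K_1$, and let $A_1\geq K_1$. The oscillation of $S$ on $\overline T\cap I$ is at most $M_I+\mu$. Chernoff's bound in Case E and (10) in Case Q give
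$$\mathbb P\{M_I>\mu+A_1x\}\le\begin{cases}\{e/(A_1u)\}^{A_1x}&\text{in Case E},\\ 2e^{-A_1x/5}&\text{in Case Q}.\end{cases}$$
Writing the bridge in terms of a Wiener process and using the reflection principle, we also obtain
$$\mathbb P\{\operatorname{osc}_IG>3A_1x\}\le6\exp(-A_1^2xu/2).$$

On the other hand,
$$\psi(\mu,x)\ge\begin{cases}\exp[-x\{K_1+\log(e+u)\}]&\text{in Case E},\\ \exp\{-x(K_1+1)\}&\text{in Case Q}.\end{cases}$$
For a large universal $A_1$, each of the preceding probabilities is therefore at most $6\psi(\mu,x)$. The nondegenerate $I_j$ form a packing, so
$$\mathbb P\Big\{\max_{\overline T}|S-G|>Cx\Big\}\le C\Psi(x)^{1/2}+12\Psi(x).$$

In Case Q we must also account for $\tau$. We have
$$\mathbb P\{(\tau-1)\|G\|_\infty>x\}\le2e^{-2Nx^2}\le2\psi(N,x)\le2\Psi(x).$$
Since (2) is trivial when $\Psi(x)>1$, identity (9) now proves both forms of (2).

### 3.3. The lower bound

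**Step 1: One interval.**

**Lemma 2.** *Let $1\le x\le cN$, and let $I$ have endpoints in $\overline T$ and length in $(0,1/4]$. There is a number $a_I\in[0,N]$ such that*
$$d_I:=\mathbb P\{S_I>a_I+3x\}-\mathbb P\{G_I>a_I\}\ge\psi(\mu_I,Cx)^{1/2}.$$

*Proof.* Put $\mu:=\mu_I$ and $\sigma^2:=\mu(1-|I|)=\operatorname{Var}G_I$. Apply (11) to $W=S_I$, for which $s=\sigma$ and $\kappa\ge1/12$. There are universal constants $A_2\ge20$ and $c_2\le1/8$ such that
$$\log\frac{f_0(z)}{\phi(z)}\ge\frac{z^3}{24\sigma},\qquad A_2\le z\le2c_2\sigma.$$

Suppose first that $\mu\ge K_2x$, where $K_2$ is a large universal constant. Put
$$z_1:=A_2\sqrt x,\qquad \eta:=4x/\sigma,\qquad a_I:=\sigma z_1.$$
For large $K_2$ we have $\eta\le z_1$ and $z_1+1\le c_2\sigma$. In particular, $a_I\le N$. For $z_1\le z\le c_2\sigma$,
$$\log\frac{f_0(z+\eta)}{\phi(z)}\ge\frac{z^3}{24\sigma}-z\eta-\frac{\eta^2}2\ge\frac{z^3}{24\sigma}-\frac{6xz}\sigma\ge\frac1\sigma.$$
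Since $\widetilde W>a_I+4x$ implies $W>a_I+3x$, we obtain
$$d_I\ge\int_{z_1}^{c_2\sigma}f_0(z+\eta)\,dz-\overline\Phi(z_1)\ge\frac{\phi(z_1+1)}\sigma-\overline\Phi(c_2\sigma)\ge\frac{e^{-A_2^2x}}{2\sigma}. \tag{21}$$
The last inequality holds for large $K_2$, because $\phi(z_1+1)\ge e^{-A_2^2x}$ and $\overline\Phi(c_2\sigma)\le(c_2\sigma)^{-1}e^{-3c_2^2K_2x/8}$. Thus
$$d_I^2\ge \frac{e^{-Cx}}{1+\mu}\ge\psi(\mu,Cx).$$

Suppose next that $\mu<K_2x$, and put $u:=x/\mu>1/K_2$. For a constant $A_3\ge K_2+4$, let $a_I:=A_3x$ and $k:=\lfloor2A_3x\rfloor$. We require $x\le N/(4A_3)$, so that $a_I\le N$ and $k\le N/2$.

The event $M_I\ge k$ implies $S_I>a_I+3x$. In Case E, its probability is at least
$$\binom nk|I|^k(1-|I|)^n\ge(\mu/k)^ke^{-2\mu}\ge\exp\{-2A_3x\log(2A_3u)-2K_2x\}.$$
In Case Q, comparison with a single spacing gives the lower bound $(1-k/N)^n\ge e^{-4A_3x}$.

In contrast, $\mathbb P\{G_I>a_I\}\le\exp(-A_3^2xu/2)$. For a large universal $A_3$, this is at most half of the relevant lower bound, uniformly in $x\ge1$ and $u>1/K_2$. Hence $d_I>0$, with $d_I^2\ge(e+Cu)^{-Cx}$ in Case E and $d_I^2\ge e^{-Cx}$ in Case Q. ∎

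**Step 2: Summation over a packing.**

Let $C$ be the constant of Lemma 2, which may be enlarged because $\psi$ decreases in its second argument. To prove (3), we may assume that $\Psi(Cx)\ge10$. By (7), this forces $Cx\le\log N$, so the restriction $x\le cN$ holds if $C\geq1/c$.

Take a packing that attains $\Psi(Cx)$. Discard the intervals longer than $1/4$ and those containing $0$ or $1$. At most five intervals are lost, and each contributes at most $1$. The remaining intervals have endpoints in $T$, and
$$V:=\sum_Id_I^2\ge\Psi(Cx)-5\ge\Psi(Cx)/2.$$

For an arbitrary coupling, put
$$F_1:=\sum_Id_I\,\mathbb I\{S_I>a_I+3x\},\qquad F_2:=\sum_Id_I\,\mathbb I\{G_I>a_I\}.$$
Then $\mathbb E(F_1-F_2)=V$.

Let $I$ and $I'$ be distinct intervals of the family. The conditional law of $M_{I'}$ given $M_I$ is stochastically decreasing in $M_I$. Indeed, it is binomial with $N-M_I$ trials in Case E, and it is $N-M_I$ times a fixed beta law in Case Q. The same monotonicity holds for $G_{I'}$ given $G_I$, because their covariance is negative. The indicators within each sum are therefore pairwise nonpositively correlated. It follows that
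$$\operatorname{Var}(F_1-F_2)\le2\operatorname{Var}F_1+2\operatorname{Var}F_2\le V.$$

On $\{\Delta_n(T)\le x\}$, identity (9) gives $|S_I-\tau G_I|\le2x$. On this event, $G_I\le a_I$ implies
$$S_I\le\tau a_I+2x\le a_I+3x,$$
and hence $F_1\le F_2$. By Chebyshev's inequality,
$$\mathbb P\{\Delta_n(T)\le x\}\le\frac1V\le\frac2{\Psi(Cx)}.$$
This establishes (3), and Theorem 1 follows.

### 3.4. A single coupling and its moments

**Step 1: Proof of (4).**

Consider $\mathbb R^T$ modulo constant functions, with the distance $d(a,b):=\operatorname{osc}_T(a-b)/D$. Let $X$ and $Y$ be the images in this space of $\sqrt n\gamma_n$ and $\sqrt nB_n$. Thus $d(X,Y)=\Delta_n(T)/D$.

For each integer $k\ge0$, apply (2) with $x=D+2k$. By (7), there is a coupling for which
$$\mathbb P\{d(X,Y)>C(k+1)\}\le C2^{-k}.$$
Hence every $L$-Lipschitz function $g$ with $0\le g\le2^kL$ satisfies
$$|\mathbb Eg(X)-\mathbb Eg(Y)|\le CL(k+1). \tag{22}$$
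This inequality involves only the marginal laws, so it is available for all $k$ at once.

Put
$$\omega(u):=\int_0^u\frac{dv}{\log^3(e+v)}\asymp\frac u{\log^3(e+u)}.$$
This function is increasing and concave, so $\omega\circ d$ is a metric. The numbers $L_k:=2^{-k}\omega(2^k)$ decrease, and $L_k\le C(k+1)^{-3}$.

Let $f$ be $1$-Lipschitz for $\omega\circ d$, and define
$$f_k(a):=\inf_b\{f(b)+L_kd(a,b)\}.$$
The function $f_k$ is $L_k$-Lipschitz for $d$. Since $\omega(u)\le\omega(2^k)+L_ku$, we have $0\le f-f_k\le2^kL_k$. Also $f_{k+1}\le f_k$. Thus (22) applies to $f_k-f_{k+1}$ with $L=2L_k$.

Now write
$$f=(f-f_0)+\sum_{k<j}(f_k-f_{k+1})+f_j.$$
As $X$ and $Y$ have finite first moments and $L_j\to0$, we have $\mathbb Ef_j(X)-\mathbb Ef_j(Y)\to0$. Therefore
$$|\mathbb Ef(X)-\mathbb Ef(Y)|\le1+C\sum_{k\ge0}(k+1)L_k\le C.$$

The Kantorovich–Rubinstein theorem [6, Theorem 11.8.2] applies to two laws with finite first moments on a separable metric space. It states that the infimum of the expected distance over all their couplings equals the supremum of the difference of their integrals over $1$-Lipschitz functions. It provides a joint law with $\mathbb E\,\omega(d(X,Y))\le C$.

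Using regular conditional distributions, we realize this law on an extension of the space of the sample and complete $Y$ to a bridge. Markov's inequality gives (4).

**Step 2: Proof of (5).**

Let $C\geq1$ be the constant in (3). If $D<2C$, then (5) is trivial. Otherwise $\Psi(D)=1$ by continuity, and (7) gives $\Psi(D/2)\ge e^{D/2}$. Applying (3) with $x=D/(2C)$ proves (5).

If $D_n(T_n)=O(b_n)$, then (4) gives $\Delta_n(T_n)=O_{\mathbb P}(b_n)$. If instead $D_n(T_n)/b_n\to\infty$ along a subsequence, then (5) shows that $\Delta_n(T_n)/b_n\to\infty$ in probability along it, whatever the couplings.

**Step 3: Proof of (6).**

Here $\mathcal E\le m^2/n\le1$, so $D=1$. Let $I_1,\dots,I_m$ be the gaps, and put $\mu:=n/m$ and $\sigma^2:=\mu(1-1/m)$. Every coupling satisfies
$$\mathbb E\Delta_n(T)\ge\mathbb E\max_jS_{I_j}-\mathbb E\max_jG_{I_j}.$$

Let $Z_1,\dots,Z_m$ be independent standard normal variables, with average $\bar Z$ and maximum $Z^*$. The vector $(G_{I_j})$ has the law of $(\sqrt\mu\,(Z_j-\bar Z))$. Since $\sqrt\mu-\sigma\le\sqrt\mu/m$ and $\mathbb EZ^*\le\sqrt{2\log m}$,
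$$\mathbb E\max_jG_{I_j}=\sqrt\mu\,\mathbb EZ^*=\sigma\,\mathbb EZ^*+o(1).$$

Let $F$ be the distribution function of $S_{I_1}$, and put $H:=F^{-1}\circ\Phi$. Mallows' inequality [13] states that multinomial counts satisfy
$$\mathbb P\{M_{I_j}\le a_j\text{ for all }j\}\le\prod_j\mathbb P\{M_{I_j}\le a_j\}.$$
Thus $\max_jS_{I_j}$ is stochastically larger than $H(Z^*)$.

By (21), we have $F(\sigma z+3x)<\Phi(z)$ whenever $z=A_2\sqrt x$ and $1\le x\le\mu/K_2$. Hence
$$H(z)\ge\sigma z+\frac{3z^2}{A_2^2},\qquad A_2\le z\le A_2\sqrt{\mu/K_2}.$$
The probability that $Z^*$ falls outside $[\sqrt{\log m},\,A_2\sqrt{\mu/K_2}]$ is at most
$$\exp\{-m\overline\Phi(\sqrt{\log m})\}+me^{-c\mu}=o(n^{-4}).$$
Using $|H|\le n$ and the Cauchy–Schwarz inequality on this exceptional event, we conclude that
$$\mathbb E\max_jS_{I_j}\ge\mathbb EH(Z^*)\ge\sigma\,\mathbb EZ^*+\frac{3\log m}{A_2^2}-o(1).$$
Subtracting the Gaussian expectation gives (6). Theorem 2 is proved.
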